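\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\In}{\mathcal I}
\newcommand{\Out}{\mathcal O}
\newcommand{\R}{\mathbb R}

\begin{document}

\thispagestyle{empty}

\begin{center}
{\LARGE A Short Proof of the Existence\\[4pt] of Equilibrium Flows}

\bigskip\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract~~}
Galichon, Samuelson and Vernet (2022) showed that a finite network has an
equilibrium flow under a Hall-type feasibility condition and a condition
excluding profitable loops. Their proof takes the connection functions to be
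continuous, increasing and onto. We give a short proof, which applies
Brouwer's theorem once, on a box, and then uses the pigeonhole principle to
show that markets clear. The connection functions need only be continuous,
nondecreasing, and either all unbounded above or all unbounded below. An
example shows that some condition on their ranges is needed.

\bigskip\bigskip

{\small\tableofcontents}

\clearpage
\setcounter{page}{1}

\section{Introduction}

Galichon, Samuelson and Vernet \cite{GSVexist} proved an existence theorem for
the {\em equilibrium flow problem} of \cite{GSVmcs}, a version of the
minimum-cost flow problem in which the prices at the two ends of an arc may be
related nonlinearly. Their proof, the only one we know for general networks,
reduces the problem to bipartite matching and adds penalized arcs so that an
existence theorem of N\"oldeke and Samuelson \cite{NS} applies. It then
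studies how prices can diverge as the penalty grows, splits the market into
blocks, and extends the prices back to the network.

This paper gives a short proof on the network itself. We impose a capacity on
the arcs and a floor and a ceiling on the prices, and take a fixed point. If
the floor and the ceiling are far enough apart, the prices leave a wide gap
somewhere between them. Counting the flow across that gap shows that every
market clears. The absence of profitable loops then shows that no arc earns a
positive rent. The argument takes no limits and uses no theorem on matchings
or flows. Its only outside ingredient is Brouwer's theorem, and the appendix
shows how to do without that as well.

The devices involved are familiar. Truncating an economy in order to find a
fixed point goes back to Arrow and Debreu \cite{AD}. Equilibria with price
bounds were studied by Dr\`eze \cite{Dreze} and, in spatial markets, by
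Nagurney and Zhao \cite{NZ}. Our gap is a finite counterpart of the split
between divergent and nondivergent prices in \cite[Appendix~A]{GSVexist}, and
it yields a saturated cut much as an unused label does in push-relabel
algorithms for maximum flow \cite{CG}. What we add is a choice of bounds for
which every fixed point is already an equilibrium flow.

\section{Equilibrium Flow Problem}

The model is that of \cite{GSVexist,GSVmcs}, written here in terms of rents
and excess demands.

\subsection{Formulation}

\paragraph{Network.} There is a finite set $\Z$ of $n$ nodes and a set $\A$ of
arcs, each an ordered pair $xy$ of distinct nodes. For $B\subseteq\Z$, the
arcs leaving and entering $B$ form the sets
\[
\Out(B)=\{xy\in\A: x\in B,\ y\notin B\},\qquad
\In(B)=\{xy\in\A: x\notin B,\ y\in B\}.
\]

\paragraph{Prices, rents.} Each arc $xy$ has a continuous and nondecreasing
{\em connection function} $G_{xy}:\R\to\R$. One can read $G_{xy}(p_y)$ as the
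most a trader would pay at $x$ for a unit that sells for $p_y$ at $y$. At
prices $p\in\R^{\Z}$, we measure the {\em rent} on the arc by
\[
r_{xy}(p)=G_{xy}(p_y)-p_x .
\]

\paragraph{Flows, excess demand.} A vector $q\in\R^{\Z}$ of {\em exiting
flows} gives the net demand at each node. We write $q(B)=\sum_{z\in B}q_z$ and
assume throughout that $q(\Z)=0$. An {\em internal flow} $\mu\in\R_+^{\A}$
leaves at node $z$ the {\em excess demand}
\[
e_z(\mu)=q_z+\sum_{y:zy\in\A}\mu_{zy}-\sum_{x:xz\in\A}\mu_{xz}.
\]
When we sum over a set $B$ of nodes, the arcs inside $B$ cancel:
\begin{equation}\label{cut}
\sum_{z\in B}e_z(\mu)
=q(B)+\sum_{a\in\Out(B)}\mu_a-\sum_{a\in\In(B)}\mu_a .
\end{equation}
In particular, $\sum_{z\in\Z}e_z(\mu)=0$ for every $\mu$.

\subsection{Equilibrium}

In equilibrium markets clear, no rent is positive, and only arcs with zero
rent are used.

\begin{definition}[{\bf Equilibrium Flow}]\label{def}
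Given $q$, a pair $(\mu,p)\in\R_+^{\A}\times\R^{\Z}$ is an equilibrium flow if

\medskip

(i) $e_z(\mu)=0$ for all $z\in\Z$;

(ii) $r_{xy}(p)\le0$ for all $xy\in\A$;

(iii) $\sum_{xy\in\A}\mu_{xy}\,r_{xy}(p)=0$.
\end{definition}

\noindent Condition (i) is the mass balance equation, written
$\nabla^{\intercal}\mu=q$ in \cite{GSVexist}.

\section{Existence of Equilibrium}

From now on the network, the connection functions and $q$ are fixed.

\subsection{A Feasibility Condition}

A set $B$ of nodes is {\em retaining} if $\Out(B)$ is empty. Such a set has no
way to dispose of a net supply.

\begin{assumption}\label{feasible}
Every retaining set $B$ has $q(B)\ge0$.
\end{assumption}

\noindent This is Assumption~1 of \cite{GSVexist}. By \eqref{cut}, it is
necessary for an equilibrium flow to exist. We do not need Assumption~2 of
\cite{GSVexist}, which asks that a node with $q_z>0$ be reachable from every
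node.

\subsection{A Profitability Condition}

A {\em loop} is a sequence of arcs $x_0x_1,x_1x_2,\ldots,x_{k-1}x_k$ with
$x_1,\ldots,x_k$ distinct and $x_k=x_0$.

\begin{assumption}\label{loop}
For every loop and every $t\in\R$,
\[
G_{x_0x_1}\circ G_{x_1x_2}\circ\cdots\circ G_{x_{k-1}x_k}(t)\le t .
\]
\end{assumption}

\noindent Assumption~3 of \cite{GSVexist} is the same condition with a strict
inequality. We allow loops that break even.

\subsection{A Range Condition}

\begin{assumption}\label{range}
Either every $G_{xy}$ is unbounded above, or every $G_{xy}$ is unbounded
below.
\end{assumption}

\noindent Galichon, Samuelson and Vernet use the stronger property that every
$G_{xy}$ maps $\R$ onto $\R$. It is not among their numbered assumptions, but
they invoke it explicitly in the proof of their Lemma~4. Some such property
must be read into their theorem, which would otherwise be false.

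\begin{remark}[{\bf The range condition cannot be dropped}]
Take three nodes $x,y,z$ with $(q_x,q_y,q_z)=(-2,1,1)$, and two arcs $xy$ and
$xz$ with $G_{xy}(t)=\exp(t)$ and $G_{xz}(t)=-\exp(-t)$. Both functions are
continuous and strictly increasing, and all three numbered assumptions of
\cite{GSVexist} hold. Market clearing puts one unit on each arc, so both rents
must vanish. This requires both $p_x>0$ and $p_x<0$.
\end{remark}

\subsection{The Existence Result}

Each of our assumptions is implied by its counterpart in \cite{GSVexist}, so
the following result contains the existence theorem of that paper.

\begin{theorem}\label{main}
Under Assumptions \ref{feasible}--\ref{range}, an equilibrium flow exists.
\end{theorem}

The proof occupies Sections \ref{controls}--\ref{rents}. The first constructs
a pair $(\mu,p)$, and the other two verify that it is an equilibrium flow.

\subsection{Capacities and Price Controls}\label{controls}

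Fix a capacity $M>\sum_{z\in\Z}|q_z|$, so that $|q(B)|<M$ for every
$B\subseteq\Z$. Fix also price levels $t_0<t_1<\cdots<t_{n+1}$ such that
\begin{equation}\label{levels}
t_i<G_{xy}(t_{i+1})\quad\text{and}\quad G_{xy}(t_i)<t_{i+1}
\qquad\text{for all }xy\in\A,\ 0\le i\le n .
\end{equation}
Assumption \ref{range} provides such levels. If the connection functions are
unbounded above, start from $t_0=0$ and take each $t_{i+1}$ large enough given
$t_i$. If they are unbounded below, start from $t_{n+1}=0$ and take each $t_i$
small enough given $t_{i+1}$. We confine flows and prices to the box
\[
K=[0,M]^{\A}\times[t_0,t_{n+1}]^{\Z}.
\]
The next lemma is the standard projection argument for variational
inequalities (see \cite{HS,Eaves}).

\begin{lemma}\label{fixed}
There is a pair $(\mu,p)\in K$ such that, for every arc $xy$ and node $z$,
\begin{align}
r_{xy}(p)>0&\implies\mu_{xy}=M, & r_{xy}(p)<0&\implies\mu_{xy}=0,
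\label{arcs}\\
e_z(\mu)>0&\implies p_z=t_{n+1}, & e_z(\mu)<0&\implies p_z=t_0 .
\label{nodes}
\end{align}
\end{lemma}

\begin{proof}
Send $(\mu,p)\in K$ to $(\mu+r(p),\,p+e(\mu))$, and then replace each
coordinate by the nearest point of its interval, $[0,M]$ or $[t_0,t_{n+1}]$.
This defines a continuous map of $K$ into itself. Brouwer's theorem states
that a continuous map of a nonempty compact convex subset of Euclidean space
into itself has a fixed point. At a fixed point, a coordinate with a positive
increment must be at the top of its interval, and a coordinate with a negative
increment must be at the bottom.
\end{proof}

Let $(\mu,p)$ be any pair given by Lemma \ref{fixed}.

\subsection{Clearing the Markets}\label{clearing}

\begin{lemma}\label{clear}
For every node $z$, we have $e_z(\mu)=0$.
\end{lemma}

\begin{proof}
There are $n$ prices and $n+1$ disjoint open intervals $(t_i,t_{i+1})$, so one
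of these intervals contains no price. For this $i$, let
$B=\{z\in\Z:p_z\le t_i\}$, which may be empty or all of $\Z$. Every node
outside $B$ has $p_z\ge t_{i+1}$. By \eqref{levels},
\begin{align*}
xy\in\Out(B)&\implies p_x\le t_i<G_{xy}(t_{i+1})\le G_{xy}(p_y),\\
xy\in\In(B)&\implies p_x\ge t_{i+1}>G_{xy}(t_i)\ge G_{xy}(p_y).
\end{align*}
Hence, by \eqref{arcs}, every arc leaving $B$ carries $M$ and every arc
entering $B$ carries nothing. Equation \eqref{cut} becomes
\begin{equation}\label{gap}
\sum_{z\in B}e_z(\mu)=q(B)+M\,|\Out(B)|\ \ge\ 0 ,
\end{equation}
where the inequality holds by Assumption \ref{feasible} if $\Out(B)$ is empty,
and by the choice of $M$ otherwise.

No price in $B$ is at the ceiling $t_{n+1}$, and no price outside $B$ is at
the floor $t_0$. So \eqref{nodes} gives $e_z(\mu)\le0$ in $B$ and
$e_z(\mu)\ge0$ outside $B$. By \eqref{gap}, the excess demands in $B$ all
vanish. Those outside $B$ are then nonnegative with sum zero, so they vanish
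too.
\end{proof}

\subsection{Ruling Out Positive Rents}\label{rents}

\begin{lemma}\label{norent}
For every arc $xy$, we have $r_{xy}(p)\le0$.
\end{lemma}

\begin{proof}
Suppose that $r_{xy}(p)>0$, so that $\mu_{xy}=M$. Let $C$ consist of $y$ and
the nodes reachable from $y$ along arcs with nonnegative rent. Arcs leaving
$C$ have negative rent, and hence carry nothing. By \eqref{cut} and Lemma
\ref{clear}, the total flow entering $C$ is $q(C)<M$. The arc $xy$ therefore
cannot be one of those entering $C$, which means that $x\in C$.

Take a path $y=x_1,x_2,\ldots,x_k=x$ through distinct nodes along arcs with
nonnegative rent, so that $p_{x_j}\le G_{x_jx_{j+1}}(p_{x_{j+1}})$ for
$1\le j<k$. Together with $xy$, it forms a loop. As the connection functions
are nondecreasing,
\[
p_x<G_{xy}(p_y)\le
G_{xx_1}\circ G_{x_1x_2}\circ\cdots\circ G_{x_{k-1}x}(p_x),
\]
contrary to Assumption \ref{loop}.
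\end{proof}

Lemmas \ref{clear} and \ref{norent} are conditions (i) and (ii) of Definition
\ref{def}. Condition (iii) follows because an arc with nonzero rent has
negative rent, and so carries no flow by \eqref{arcs}. This proves Theorem
\ref{main}.\qed

\begin{remark}[{\bf Hall's condition}]
The functions $G_{xy}(t)=t$ satisfy Assumptions \ref{loop} and \ref{range} on
any network. Theorem \ref{main} thus shows that Assumption \ref{feasible}
alone guarantees a flow $\mu\ge0$ with $e(\mu)=0$. This is the classical flow
version of Hall's \cite{Hall} theorem (see Gale \cite{Gale}). It appears as
Lemma~1 of \cite{GSVexist}, where it is deduced from Hoffman's circulation
theorem. Here it is a consequence of the existence result.
\end{remark}

\appendix

\section{Appendix: Lemma \ref{fixed} without Brouwer's Theorem}

The proof above is complete. For readers who prefer to avoid fixed point
theorems, we derive Lemma \ref{fixed} from compactness and monotonicity. We
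smooth the traders' responses and take a largest subsolution, as in Perron's
method. Related monotone arguments are used by Rheinboldt \cite{Rheinboldt}
for nonlinear networks and by Galichon, Kominers and Weber \cite{GKW} for
matching.

For an integer $k\ge1$, let
\[
f^k_{xy}(p)=\min\{M,\max\{0,k\,r_{xy}(p)\}\}.
\]
Raising $p_z$ weakly raises this flow on arcs into $z$, weakly lowers it on
arcs out of $z$, and leaves it unchanged elsewhere. It therefore weakly raises
$e_w(f^k(p))$ at every node $w\ne z$.

Let $P_k$ be the set of $p\in[t_0,t_{n+1}]^{\Z}$ such that, at each node $z$,
either $p_z=t_0$ or $e_z(f^k(p))\ge0$. This set is compact and contains
$(t_0,\ldots,t_0)$. Choose $p^k\in P_k$ to maximize the sum of the prices, and
put $\mu^k=f^k(p^k)$. If $e_z(\mu^k)>0$ and $p^k_z<t_{n+1}$, we could raise
$p^k_z$ slightly and remain in $P_k$, contradicting maximality. Hence
$(\mu^k,p^k)$ satisfies \eqref{nodes}.

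Along a subsequence, $(\mu^k,p^k)$ converges to some $(\mu,p)\in K$. If
$e_z(\mu)\ne0$, then $e_z(\mu^k)$ eventually has the same sign, so
\eqref{nodes} holds at the limit. If $r_{xy}(p)$ is positive or negative, then
$k\,r_{xy}(p^k)$ tends to $+\infty$ or $-\infty$ respectively, which gives
\eqref{arcs}.\qed

\end{document}
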